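# A short proof and a correction of the limit theorem for comparing spectral densities from samples of unequal size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preuß and Hildebrandt stated a central limit theorem for three sums of periodogram products, computed from two Gaussian time series of different lengths, and argued by the method of cumulants. We give a short proof of asymptotic normality based on Gaussian integration by parts. It covers every limiting ratio of the sample sizes and every correlation, under weaker smoothness assumptions. The original statement turns out to be false in this generality. We supply the correct centering and covariance, and we determine exactly for which sampling schemes the original ones are valid.

*Keywords and phrases:* spectral density, squared periodogram, unequal sample sizes, Poincaré inequality

## 1 Introduction

Whether two stationary series have the same second-order structure can be decided by estimating a distance between their spectral densities. For samples of equal size several $L_2$-type procedures are available [see Eichler (2008), Dette and Paparoditis (2009) or Dette et al. (2011)]. Preuß and Hildebrandt (2013), cited as PH below, carried the statistic of Dette et al. (2011) over to samples of unequal size, and Nadin et al. (2026) recently proposed a different test for this situation. The main theorem of PH asserts joint asymptotic normality of the three components of their statistic. Their argument expands cumulants of all orders over indecomposable partitions, with the filter coefficients carried through every sum. We know of no other proof and of no correction.

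This paper replaces that expansion by one elementary lemma on polynomials of Gaussian vectors. Its only assumption on the dependence is a bounded covariance operator, which in our case follows from Parseval's identity. The lemma removes the filters and yields asymptotic normality without using the form of the cross-correlation. What remains is to compute means and covariances for white noise.

That computation shows that **the theorem of PH is false as stated**. The covariance is in general not the one for equal sample sizes, and one component of the statistic can even be inconsistent. Theorem 2.1 proves the corrected assertion under all sampling schemes admitted by PH. Theorem 3.1 proves their original assertion for every scheme in which it holds for all filters, and refutes it for every other scheme.

The tools have well-known origins. Part (i) of Lemma 4.1 rests on the Gaussian Poincaré inequality [see Chernoff (1981)]. Part (ii) is a version of the second order Poincaré inequality of Chatterjee (2009), which Nourdin et al. (2009) applied to nonlinear functionals of stationary Gaussian processes. We reprove it by Chatterjee's interpolation argument and a differential equation for the characteristic function, as in Tikhomirov (1980). Ben Hariz et al. (2026) use related methods for linear functionals of the periodogram. Removing the filters is Bartlett's approximation [see Brockwell and Davis (1991), Section 10.3, or Giraitis and Koul (2013)], and part (iii) of the lemma obtains it at the required rate by a parity argument. That the variance of an averaged squared periodogram depends on the frequencies used was observed by Deo and Chen (2000).

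## 2 The test statistic

Let $n=n_1\le n_2=N$, and put $q=N/n$ and $d=N-n$. We write $[\,\cdot\,]$ for the indicator of a statement. Congruences are modulo $n$, and integrals without limits extend over $[-\pi,\pi]$. The observations are

$$X_t^{(j)}=\sum_{l\in\mathbb Z}\psi_l^{(j)}Z_{t-l}^{(j)},\qquad t=1,\dots,n_j,\quad j=1,2 .$$

The innovations are jointly Gaussian, each sequence $Z^{(j)}$ is i.i.d. standard normal, and for some $\rho\in[0,1]$

$$\mathbb E\,Z_t^{(1)}Z_s^{(2)}=\rho\,[s=m(t)],\qquad m(t)=\lfloor tq\rfloor-\lfloor q-1\rfloor .$$

The function $m$ is strictly increasing and maps $\{1,\dots,n\}$ into $\{1,\dots,N\}$. We assume

$$\sum_l|\psi_l^{(j)}|\,|l|^{1/2}<\infty\quad(j=1,2),\qquad q\to Q\in[1,\infty). \tag{2.1}$$

PH require an exponent larger than $1/2$ (absolute convergence being understood) and also Hölder continuity of the spectral densities. We need neither.

Define

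$$\Psi_j(\lambda)=\frac1{\sqrt{2\pi}}\sum_l\psi_l^{(j)}e^{-i\lambda l},\qquad J_j(\lambda)=\frac1{\sqrt{2\pi n_j}}\sum_{t=1}^{n_j}X_t^{(j)}e^{-i\lambda t}.$$

The spectral densities are $f=|\Psi_1|^2$ and $g=|\Psi_2|^2$, and the periodograms are $I_j=|J_j|^2$. In the notation of PH, $f=f_{11}$, $g=f_{22}$ and $|f_{12}|^2=\rho^2fg$. With $\lambda_k=2\pi k/n$, the statistic and its target are

$$\hat{\mathbf D}=\frac1n\Big(\sum_{k=1}^{\lfloor n/2\rfloor}I_1^2(\lambda_k),\ \sum_{k=1}^{\lfloor n/2\rfloor-1}I_1(\lambda_k)I_2(\lambda_{k+1}),\ \sum_{k=1}^{\lfloor n/2\rfloor}I_2^2(\lambda_k)\Big)^T,$$

$$\mathbf D=\Big(\frac1{2\pi}\int f^2,\ \frac1{4\pi}\int fg,\ \frac1{2\pi}\int g^2\Big)^T .$$

The centering and covariance will be expressed through the transforms of the innovations,

$$\xi_k=\frac1{\sqrt n}\sum_{t=1}^nZ_t^{(1)}e^{-i\lambda_kt},\qquad \eta_k=\frac1{\sqrt N}\sum_{t=1}^NZ_t^{(2)}e^{-i\lambda_kt}.$$

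They satisfy $\xi_{-k}=\bar\xi_k$, $\eta_{-k}=\bar\eta_k$ and

$$\mathbb E\,\xi_k\bar\xi_l=[k\equiv l],\qquad \mathbb E\,\eta_k\bar\eta_l=r_{k-l},\qquad \mathbb E\,\xi_k\bar\eta_l=\gamma_{k,l},$$

where

$$r_h=\frac1N\sum_{t=1}^Ne^{-i\lambda_ht},\qquad \gamma_{k,l}=\frac{\rho}{\sqrt{nN}}\sum_{t=1}^ne^{-i\lambda_kt+i\lambda_lm(t)}. \tag{2.2}$$

Let $K=\{1,\dots,\lfloor n/2\rfloor-2\}$ and

$$(w_1,w_2,w_3)=(f^2,fg,g^2),\qquad (Y_{1k},Y_{2k},Y_{3k})=\big(|\xi_k|^4,\ |\xi_k|^2|\eta_{k+1}|^2,\ |\eta_k|^4\big).$$

Finally define a number $\beta_n$ and a $3\times3$ matrix $\Sigma_n$ by

$$\beta_n=\frac1n\sum_{k\in K}w_2(\lambda_k)\big(|\gamma_{k,k+1}|^2+|\gamma_{k,-k-1}|^2\big),$$

$$\Sigma_{n,ab}=\frac1n\sum_{k,l\in K}w_a(\lambda_k)w_b(\lambda_l)\operatorname{Cov}(Y_{ak},Y_{bl}). \tag{2.3}$$

By Isserlis' formula, the mean of a product of centered jointly Gaussian variables is the sum, over all pairings of the factors, of the products of the pair means. Each covariance in (2.3) is therefore an explicit polynomial in the numbers (2.2).

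**Theorem 2.1** *Assume (2.1) and let $n\to\infty$.*

*(a) The matrices $\Sigma_n$ are bounded, and $\sqrt n\,(\hat{\mathbf D}-\mathbf D-(0,\beta_n,0)^T)$ is asymptotically $N(0,\Sigma_n)$, in the sense that the difference of the characteristic functions tends to zero pointwise. We have $\beta_n=0$ if $\rho=0$ or $d=0$, and $\beta_n=O(1/d)$ otherwise. In particular, $\beta_n$ can be omitted whenever $Q>1$.*

*(b) Suppose that $\rho=0$, or that $n_2=Qn_1$ with $Q\in\mathbb N$. Put $\tau=\rho^2/Q$, $f_Q(\lambda)=f(Q\lambda)$, $g_Q(\lambda)=g(Q\lambda)$ and*

$$\kappa_p=1+2\sum_{h\ge1}\Big(\frac{\sin\pi Qh}{\pi Qh}\Big)^p,\qquad p=2,4 .$$

*Then $\Sigma_n\to\Sigma$ and $\sqrt n\,(\hat{\mathbf D}-\mathbf D)\xrightarrow{D}N(0,\Sigma)$, where*

$$\begin{aligned}
\pi\Sigma_{11}&=5\int f^4, &\pi\Sigma_{12}&=\int f^3g+\tau\int f_Q^2fg,\\
\pi\Sigma_{13}&=(4\tau+\tau^2)\int f_Q^2g^2, &\pi\Sigma_{22}&=\frac{2+\kappa_2}4\int f^2g^2+\frac\tau2\int f_Qg_Qfg,\\
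\pi\Sigma_{23}&=\kappa_2\int fg^3+\tau\int f_Qg_Qg^2,\quad &\pi\Sigma_{33}&=(4\kappa_2+\kappa_4)\int g^4 .
\end{aligned}\tag{2.4}$$

The dependence on $n$ in part (a) cannot be avoided, because under (2.1) neither $\beta_n$ nor $\Sigma_n$ need converge [see Remark 3.3].

**Remark 2.2** The test of PH is based on $(\frac12,-2,\frac12)\hat{\mathbf D}$, which estimates $\frac1{4\pi}\int(f-g)^2$. In the setting of (b) and under the null hypothesis $f=g$, its asymptotic variance is

$$\frac{5+\kappa_4}{4\pi}\int f^4+\frac{\tau^2}{2\pi}\int f_Q^2f^2 .$$

For $Q=3/2$ one finds $\kappa_2=10/9$ and $\kappa_4=244/243$. Since $\kappa_2$ has cancelled, the null variance for $\rho=0$ exceeds the value in PH only by the factor $1+1/1458$. Their simulations could not have detected this difference.

## 3 Range of validity of the original statement

Let $\Sigma^*$ be the matrix (2.4) with $Q$ replaced by $1$, so that $\kappa_2=\kappa_4=1$, $\tau=\rho^2$, $f_Q=f$ and $g_Q=g$. Theorem 2.1 of PH asserts that

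$$\sqrt n\,(\hat{\mathbf D}-\mathbf D)\xrightarrow{D}N(0,\Sigma^*) \tag{3.1}$$

for all $Q$ and $\rho$. Here we have restored a factor $1/\pi$ that is missing from their statement but present in their proof and in their variance formula for the test.

**Theorem 3.1** *Assume (2.1). Then (3.1) holds in each of the following cases:*

1. *$\rho=0$ and $Q\in\mathbb N$;*
2. *$n_2\le n_1+1$ for all large $n_1$.*

*In every other case (3.1) fails already for the white noises $X^{(j)}=Z^{(j)}$.*

**Remark 3.2** The variance calculation of PH retains only equal and neighbouring frequencies. This misses two effects. If $Q\notin\mathbb N$, the $\eta_k$ remain correlated at infinitely many lags, which produces $\kappa_2$ and $\kappa_4$. If $\rho>0$ and $n_2=Qn_1$ with $Q\in\mathbb N$, frequency $\lambda$ of the second series is correlated with frequency $Q\lambda$ of the first.

**Remark 3.3** Let $n_2=n_1+2$. Then $m(t)=t+\lfloor2t/n\rfloor$ for $n>2$, and (2.2) gives, uniformly in $k$,

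$$\gamma_{k,k+1}=\rho\int_0^{1/2}e^{2\pi iu}du+\rho e^{i\lambda_k}\int_{1/2}^1e^{2\pi iu}du+O(1/n)=\frac{i\rho}\pi\,(1-e^{i\lambda_k})+O(1/n).$$

The terms $\gamma_{k,-k-1}$ contribute $O(1/n)$ to $\beta_n$, as shown in the Appendix. Hence

$$\beta_n\to\frac{\rho^2}{\pi^3}\int f(\lambda)g(\lambda)\sin^2(\lambda/2)\,d\lambda .$$

If $\rho>0$ and $fg\not\equiv0$, the middle component of $\hat{\mathbf D}$ is therefore inconsistent. If $d$ alternates between $0$ and $2$, then $\beta_n$ has no limit. For white noise, the proof of Theorem 3.1 shows that $\Sigma_n$ has no limit either.

## 4 Appendix: Technical details

**Proof of Theorem 2.1:** Let $\tilde{\mathbf D}$ have the components $n^{-1}\sum_{k\in K}w_a(\lambda_k)Y_{ak}$, $a=1,2,3$, so that $\Sigma_n=n\operatorname{Cov}(\tilde{\mathbf D})$. Fix $c\in\mathbb R^3$. Part (a) follows from the bound on $\beta_n$ and the three statements

$$\sqrt n\;\mathbb E\,|c^T(\hat{\mathbf D}-\tilde{\mathbf D})|\to0, \tag{4.1}$$

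$$c^T\Sigma_nc=O(1),\qquad \mathbb E\,e^{i\sqrt n\,c^T(\tilde{\mathbf D}-\mathbb E\tilde{\mathbf D})}-e^{-c^T\Sigma_nc/2}\to0, \tag{4.2}$$

$$\mathbb E\,\tilde{\mathbf D}=\mathbf D+(0,\beta_n,0)^T+o(n^{-1/2}). \tag{4.3}$$

For (b) it then suffices to show $\Sigma_n\to\Sigma$. Both (4.1) and (4.2) come from the next lemma, in which $\|\cdot\|$ is the operator norm.

**Lemma 4.1** *Let $G=(G_k)_{k\in K}$ be a centered Gaussian vector with blocks $G_k\in\mathbb R^6$ and covariance matrix $\Gamma$, where $\|\Gamma\|\le M$. Let $F(x)=n^{-1/2}\sum_{k\in K}p_k(x_k)$, where the $p_k$ are real polynomials of degree at most four with coefficients bounded by $M$. The following hold with a constant $C$ depending only on $M$.*

*(i) $v:=\operatorname{Var}F(G)\le C$.*

*(ii) $\big|\mathbb E\,e^{is(F(G)-\mathbb EF(G))}-e^{-s^2v/2}\big|\le Cs^2n^{-1/4}$ for all real $s$.*

*(iii) Let the $p_k$ be even, and let $H$ satisfy the same assumptions as $G$ and be jointly Gaussian with it. Suppose that*

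$$H_k-G_k=\sum_\nu\varepsilon_\nu\zeta_\nu b_{\nu k},$$

*with summable numbers $\varepsilon_\nu\ge0$, standard normal variables $\zeta_\nu$ (possibly dependent) and deterministic vectors $|b_{\nu k}|\le1$. Then $\mathbb E|F(H)-F(G)|\le C\sum_\nu\varepsilon_\nu$.*

**Proof:** Let $G'$ be an independent copy of $G$, and put $G^\theta=G\cos\theta+G'\sin\theta$. The derivative $\dot G^\theta$ is independent of $G^\theta$, and its cross-covariance with $G$ is $-\Gamma\sin\theta$. Let $u,h$ be smooth functions whose derivatives grow at most polynomially. Gaussian integration by parts gives

$$\frac d{d\theta}\mathbb E\big[u(G)h(G^\theta)\big]=\mathbb E\big[u(G)\nabla h(G^\theta)^T\dot G^\theta\big]=-\sin\theta\;\mathbb E\big[\nabla u(G)^T\Gamma\nabla h(G^\theta)\big].$$

Integrating, we obtain

$$\mathbb E[u(G)h(G)]-\mathbb Eu(G)\,\mathbb Eh(G)=\int_0^{\pi/2}\sin\theta\;\mathbb E\big[\nabla u(G)^T\Gamma\nabla h(G^\theta)\big]d\theta . \tag{4.4}$$

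For real $u=h$, the Cauchy–Schwarz inequality yields

$$\operatorname{Var}u(G)\le\|\Gamma\|\,\mathbb E|\nabla u(G)|^2 . \tag{4.5}$$

Each moment of $G_k$ is bounded in terms of $M$, and the Hessian of $F$ is block diagonal. Therefore

$$\mathbb E|\nabla F(G)|^4=\mathbb E\Big(\frac1n\sum_k|\nabla p_k(G_k)|^2\Big)^2\le C,\qquad \mathbb E\|\nabla^2F(G)\|^4\le\frac1{n^2}\sum_k\mathbb E\|\nabla^2p_k(G_k)\|^4\le\frac Cn . \tag{4.6}$$

The first bound and (4.5) prove (i).

For (ii), assume $\mathbb EF(G)=0$ and put $T_\theta=\nabla F(G)^T\Gamma\nabla F(G^\theta)$. As a function of $(G,G')$, it has a gradient of length at most

$$M\|\nabla^2F(G)\|\,|\nabla F(G^\theta)|+M\|\nabla^2F(G^\theta)\|\,|\nabla F(G)| .$$

Thus (4.5), applied to $(G,G')$, and (4.6) give $\operatorname{Var}T_\theta\le Cn^{-1/2}$. Let $\varphi(s)=\mathbb Ee^{isF(G)}$. Using (4.4) with $h=F$, once for $u=e^{isF}$ and once for $u=F$, we get

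$$|\varphi'(s)+sv\varphi(s)|=\Big|s\int_0^{\pi/2}\sin\theta\;\mathbb E\big[e^{isF(G)}(T_\theta-\mathbb ET_\theta)\big]d\theta\Big|\le C|s|\,n^{-1/4}.$$

This proves (ii), because

$$\varphi(s)-e^{-s^2v/2}=\int_0^se^{-(s^2-t^2)v/2}\big(\varphi'(t)+tv\varphi(t)\big)dt .$$

For (iii), put $F_\nu(x)=n^{-1/2}\sum_kb_{\nu k}^T\nabla p_k(x_k)$. Then

$$F(H)-F(G)=\int_0^1\sum_\nu\varepsilon_\nu\zeta_\nu\,F_\nu\big((1-t)G+tH\big)\,dt .$$

The vector $(1-t)G+tH$ is centered Gaussian, and its covariance has norm at most $M$. Since $F_\nu$ is odd, its value at this vector has mean zero, and hence a bounded second moment by (i). The Cauchy–Schwarz inequality now gives (iii). $\square$

**Proof of (4.1) and (4.2):** Identify $\mathbb C^3$ with $\mathbb R^6$, and for $k\in K$ set

$$\begin{aligned}
U_k&=\big(J_1(\lambda_k),\,J_2(\lambda_k),\,J_2(\lambda_{k+1})\big),\\
V_k&=\big(\Psi_1(\lambda_k)\xi_k,\,\Psi_2(\lambda_k)\eta_k,\,\Psi_2(\lambda_{k+1})\eta_{k+1}\big),\\
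W_k&=(\xi_k,\,\eta_k,\,\eta_{k+1}).
\end{aligned}$$

For $z\in\mathbb C^n$ and any shift $l$, Parseval's identity over $\lceil n_j/n\rceil$ periods gives

$$\mathbb E\Big|\sum_kz_k\frac1{\sqrt{n_j}}\sum_{t=1}^{n_j}Z^{(j)}_{t-l}e^{-i\lambda_kt}\Big|^2=\frac1{n_j}\sum_{t=1}^{n_j}\Big|\sum_kz_ke^{-i\lambda_kt}\Big|^2\le2|z|^2 .$$

By the triangle inequality in $L^2$ and $\sum_l|\psi_l^{(j)}|<\infty$, the covariance matrices of $U$, $V$ and $W$ have bounded norm, whatever the cross-correlation is. Parts (i) and (ii) of the lemma, applied to $W$, give (4.2).

Next let $\delta_j(x)=x^{-1/2}\sum_l|\psi_l^{(j)}|\min(|l|,x)$. Since $x^{-1/2}\min(|l|,x)\le|l|^{1/2}$, dominated convergence and (2.1) show that $\delta_j(x)\to0$ as $x\to\infty$. In particular,

$$\sup_{|\lambda-\mu|\le2\pi/n}|\Psi_j(\lambda)-\Psi_j(\mu)|\le Cn^{-1/2}\delta_j(n)=o(n^{-1/2}). \tag{4.7}$$

Take $p_k(z)=c_1|z_1|^4+c_2|z_1|^2|z_3|^2+c_3|z_2|^4$ in the lemma. Then $F(U)-\sqrt n\,c^T\hat{\mathbf D}\to0$ in $L^1$, because only a bounded number of summands is omitted. Also $F(V)-\sqrt n\,c^T\tilde{\mathbf D}\to0$ in $L^1$, by (4.7). The entries of $U_k-V_k$ have the form

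$$\frac1{\sqrt{2\pi n_j}}\sum_l\psi_l^{(j)}e^{-i\lambda l}\Big(\sum_{s=1-l}^{n_j-l}-\sum_{s=1}^{n_j}\Big)Z_s^{(j)}e^{-i\lambda s}.$$

For each $j$ and $l$, at most $2\min(|l|,n_j)$ indices $s$ survive the subtraction. Apply (iii) with $\nu=(j,l,s)$ running over the surviving triples, $\zeta_\nu=Z_s^{(j)}$ and $\varepsilon_\nu=|\psi_l^{(j)}|\,n_j^{-1/2}$. This gives

$$\mathbb E|F(U)-F(V)|\le C\big(\delta_1(n_1)+\delta_2(n_2)\big)\to0,$$

and (4.1) follows. $\square$

**Proof of (4.3) and of the bound on $\beta_n$:** For $k\in K$, Isserlis' formula gives

$$\mathbb EY_{1k}=2,\qquad \mathbb EY_{2k}=1+|\gamma_{k,k+1}|^2+|\gamma_{k,-k-1}|^2,\qquad \mathbb EY_{3k}=2+|r_{2k}|^2 .$$

Summing the geometric series in (2.2), we find

$$|r_h|\le\frac{C}{1+\operatorname{dist}(h,n\mathbb Z)}, \tag{4.8}$$

so that $\sum_{k\in K}|r_{2k}|^2=O(1)$. By (4.7) and the evenness of $w_a$, we have $n^{-1}\sum_{k\in K}w_a(\lambda_k)=\frac1{4\pi}\int w_a+o(n^{-1/2})$. This proves (4.3).

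If $\rho=0$ or $d=0$, then $\gamma_{k,\pm(k+1)}=0$ for $k\in K$. Otherwise put $\mu_\pm(t)=\pm m(t)-t$. Expanding the square and summing over $k$ gives

$$\sum_{k=1}^n|\gamma_{k,\pm(k+1)}|^2\le\frac1N\,\#\{1\le s,t\le n:\ \mu_\pm(s)\equiv\mu_\pm(t)\}.$$

Both functions range over intervals of length $O(n)$, so each residue class contains $O(1)$ of their values. The function $\mu_-$ is injective, and $\mu_+(t)=\lfloor td/n\rfloor-\lfloor q-1\rfloor$ takes each value at most $\lceil n/d\rceil=O(n/d)$ times. The sum is thus $O(1)$ for the minus sign and $O(n/d)$ for the plus sign. Hence $\beta_n=O(1/d)$, and part (a) is proved. $\square$

**Proof of (2.4) for $\rho=0$:** Let $\xi,\eta$ be jointly Gaussian standard complex normal variables with $\mathbb E\xi\eta=0$ and $|\mathbb E\xi\bar\eta|^2=x$. Isserlis' formula gives

$$\operatorname{Cov}(|\xi|^2,|\eta|^2)=x,\qquad \operatorname{Cov}(|\xi|^4,|\eta|^2)=4x,\qquad \operatorname{Cov}(|\xi|^4,|\eta|^4)=16x+4x^2 . \tag{4.9}$$

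The $\xi_k$ with $0<k<n/2$ are independent standard complex normal variables, and here they are independent of the $\eta_l$. Fix $h\in\mathbb Z$, put $l=k+h$, and let $\lambda_k\to\lambda\in(0,\pi)$. For each fixed $j$, the moments $r_{2k+j}$ tend to zero by (4.8), while

$$|r_j|^2\to\Big|\int_0^1e^{-2\pi iQju}du\Big|^2=:\alpha_j,\qquad \sum_j\alpha_j=\kappa_2,\qquad\sum_j\alpha_j^2=\kappa_4 .$$

By (4.9), $\operatorname{Cov}(Y_{ak},Y_{bl})$ has the following limits.

| $ab$ | 11 | 12 | 13 | 22 | 23 | 33 |
|---|---|---|---|---|---|---|
| limit | $20[h=0]$ | $4[h=0]$ | $0$ | $2[h=0]+\alpha_h$ | $4\alpha_{h-1}$ | $16\alpha_h+4\alpha_h^2$ |

Every pairing that contributes to $\operatorname{Cov}(Y_{ak},Y_{bl})$ contains a pair linking the two products, and by parity it contains at least two. For $0<k,l<n/2$, both $k-l$ and $k+l$ lie at distance at least $|k-l|$ from $n\mathbb Z$. Hence (4.8) bounds the covariance by $C/(1+h^2)$.

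Write (2.3) as a sum over $h$ of integrals $\frac1{2\pi}\int_0^\pi d\lambda$, with $k=\lceil n\lambda/2\pi\rceil$. By dominated convergence, $\Sigma_{n,ab}$ tends to $\frac1{4\pi}\int w_aw_b$ times the sum over $h$ of the table entry. This is (2.4). $\square$

**Proof of (2.4) for $n_2=Qn_1$, $Q\in\mathbb N$:** Now $\kappa_2=\kappa_4=1$ and $m(t)=Qt-Q+1$, so that

$$r_h=[h\equiv0],\qquad |\gamma_{k,l}|^2=\tau\,[k\equiv Ql].$$

Let $\sigma(l)\in[0,n/2]$ be congruent to $Ql$ or $-Ql$. For indices in $(0,n/2)$, each of the families $(\xi_k)$ and $(\eta_l)$ is i.i.d. Moreover, $\xi_k$ and $\eta_l$ are independent unless $k=\sigma(l)$. In that case (4.9) applies with $x=\tau$, after conjugating $\eta_l$ if necessary.

Call $k\in K$ exceptional if $\sigma(\sigma(k+1)+1)=k$. This includes the case $\sigma(k+1)=k$. For $Q=1$ no index is exceptional. For $Q\ge2$ an exceptional index solves one of four congruences of the form $(Q^2\pm1)k\equiv\text{const}$, so there are $O(1)$ of them. Since $\sigma$ is at most $2Q$-to-one, each $Y_{ak}$ is correlated with only $O(1)$ of the $Y_{bl}$. Exceptional indices therefore contribute $O(1/n)$ to (2.3).

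For all other $k,l$, the variables in $Y_{ak}$ and $Y_{bl}$ split into independent groups of at most two, and (4.9) gives

$$\begin{aligned}
\operatorname{Cov}(Y_{1k},Y_{1l})&=\operatorname{Cov}(Y_{3k},Y_{3l})=20[k=l],\\
\operatorname{Cov}(Y_{1k},Y_{2l})&=4[k=l]+4\tau[k=\sigma(l+1)],\\
\operatorname{Cov}(Y_{1k},Y_{3l})&=(16\tau+4\tau^2)[k=\sigma(l)],\\
\operatorname{Cov}(Y_{2k},Y_{2l})&=3[k=l]+\tau[k=\sigma(l+1)]+\tau[l=\sigma(k+1)],\\
\operatorname{Cov}(Y_{2k},Y_{3l})&=4[l=k+1]+4\tau[k=\sigma(l)].
\end{aligned}$$

We have $w_a(\lambda_{\sigma(l)})=w_a(Q\lambda_l)$, and $\sigma(l)\in K$ for all but $O(1)$ indices $l$. Thus (2.3) reduces to Riemann sums with the limits (2.4). This completes the proof of Theorem 2.1. $\square$

**Proof of Theorem 3.1:** If $\rho=0$, both assertions follow from (2.4), because $\kappa_2=\kappa_4=1$ for $Q\in\mathbb N$ and both constants exceed $1$ otherwise. The case $d=0$ is also contained in (2.4).

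If $d=1$, put $\eta_k'=n^{-1/2}\sum_{t=1}^nZ^{(2)}_{m(t)}e^{-i\lambda_kt}$. Then $(\xi,\eta')$ has the law that $(\xi,\eta)$ has for $d=0$, and

$$\sqrt q\,\eta_k-\eta'_k=n^{-1/2}\big(Z_n^{(2)}+(e^{-i\lambda_k}-1)Z^{(2)}_{n+1}\big).$$

By Lemma 4.1(iii) and $q=1+1/n$, replacing $\eta$ by $\eta'$ changes $\sqrt n\,\tilde{\mathbf D}$ by $O(n^{-1/2})$ in $L^1$. Together with (4.1), this proves (3.1) in case 2.

It remains to refute (3.1) for white noise when $\rho>0$ and $d\ge2$ along a subsequence, to which we pass. By Theorem 2.1(a), applied to the first and third components, (3.1) would imply

$$(2\pi)^4\Sigma_{n,13}\to(2\pi)^4\Sigma^*_{13}=8\rho^2+2\rho^4 . \tag{4.10}$$

For $k,l\in K$, put $x=|\gamma_{k,l}|^2$ and $y=|\gamma_{k,-l}|^2$. Isserlis' formula gives

$$\operatorname{Cov}(Y_{1k},Y_{3l})=16(x+y)+4(x^2+4xy+y^2)+O\big(|r_{2l}|(x+y)\big).$$

From (2.2) we obtain $\sum_{k=1}^n|\gamma_{k,l}|^2=\rho^2/q$ and $\sum_{l=1}^n|\gamma_{k,l}|^2\le2$. So any bounded number of rows and columns is negligible in (2.3), and by (4.8) the error term is negligible too. The main terms are even in $k$ and in $l$. We may therefore sum over all residues and divide by four, which yields

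$$(2\pi)^4\Sigma_{n,13}=\frac{8\rho^2}q+\frac{2\rho^4}{nN^2}\,(M_++2M_-)+o(1).$$

Here $M_\pm$ is the number of $(t_1,\dots,t_4)\in\{1,\dots,n\}^4$ with

$$t_1-t_2+t_3-t_4\equiv0,\qquad m(t_1)-m(t_2)\pm\big(m(t_3)-m(t_4)\big)\equiv0 .$$

Given $t_1$ and $t_4$, the difference $t_2-t_3$ has at most two possible values. For each of them, $m(t_2)+m(t_3)\in[2,2N]$ is strictly increasing in $t_3$. Hence $M_-=O(n^2)$. Since $M_+\le n^3$, (4.10) fails if $Q>1$.

If $Q=1$, then eventually $2\le d\le n-2$. When $t_1-t_2+t_3-t_4=\pm n$, the integer $m(t_1)-m(t_2)+m(t_3)-m(t_4)$ differs from $\pm N$ by at most $1$, so it is not divisible by $n$. Only solutions of $t_1+t_3=t_2+t_4$ can then contribute to $M_+$, and there are $(2n^3+n)/3$ of these. Thus

$$\limsup\,(2\pi)^4\Sigma_{n,13}\le8\rho^2+\tfrac43\rho^4,$$

and (4.10) fails again. $\square$
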